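# Tensor Trace Norm Completion from a Nearly Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—The tensor trace norm of Liu, Musialski, Wonka and Ye averages the trace norms of the mode unfoldings. For a $d$-mode tensor of side $n$, it needs about $n^{d-1}$ Gaussian measurements, no fewer than a single unfolding. We show that on visual data the sum is far stronger than its terms. After a fixed sharpening filter, it exactly recovers every low rank tensor whose fiber spaces have bounded variation, from one set of $n\,\mathrm{polylog}(n)$ uniformly random entries. Recovery is stable and does not depend on the singular values. Any single unfolding needs $n^{\lceil d/2\rceil}$ measurements, however they are designed. We determine the sample exponent in three settings: for every family of unfoldings, for every smoothness index in $(0,1/2]$, and for incoherent tensors sampled by a power law with exponent in $[1/2,1]$. For three modes, the filtered norm is optimal up to logarithms at each of these smoothness levels, among all methods that recover the whole class from one sample.

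**Index Terms**—Tensor completion, trace norm, sample complexity, smoothness, power-law sampling.

## 1 Introduction

Missing values in images, videos and volumes can be estimated from two kinds of information. Local methods use the similarity of neighboring entries. Global methods use relations between distant entries, most often low rank. For matrices, the global approach rests on a firm theory: trace norm minimization recovers an incoherent low rank matrix from a nearly linear number of entries [5].

Liu *et al.* [14] carried this approach to tensors by averaging the trace norms of the unfoldings. In their experiments the average outperformed each unfolding alone, and they attributed this to its use of all modes. They left open a recovery theory in the style of [5].

The theory that followed did not support their explanation. At fixed rank, the tensor trace norm needs order $n^{d-1}$ Gaussian measurements, just like one of its terms, although the tensor has only $O(n)$ parameters [17], [18]. With sampled entries the obstacle appears even for the constant tensor. If fewer than $n^{d-1}$ entries are known, filling the rest with zeros gives a smaller norm.

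In this paper we show that the explanation of [14] is correct once the data is smooth or the sampling is skewed, and the norm is weighted accordingly. We make three contributions: 1) We prove that a sum of trace norms needs about $n^w$ samples on visual data, where $w$ is the size of the largest set of modes that none of its unfoldings separates. The tensor trace norm has $w=1$. 2) We find how its sample exponent moves from $d-1$ to $1$ as the data becomes smoother. 3) Without smoothness, we find its exponent under power-law sampling. The exponent is below $d/2$ for $d\ge3$ whenever the power lies in $(1/2,1]$.

The reason for the gain is simple. Under our assumptions, a perturbation that oscillates in two separated modes lies almost outside the row and column spaces of some unfolding, so it increases the norm. The samples only have to detect perturbations that oscillate in one mode, and these form a space of nearly linear dimension.

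### 1.1 Notation

A tensor $X$ is a real function on $[n]^d$, with $d\ge 2$. Inner products of vectors and tensors are averages over the entries, so $\|X\|$ is the root mean square. For $S\subset[d]$, the unfolding $X_{(S)}$ has its rows indexed by the modes in $S$. Its trace norm $\|X_{(S)}\|_*$ is taken with respect to these inner products. This rescales all the usual trace norms by the same factor. We put $\ell=\ln(en)$.

For the unknown tensor $T$, let $U_i\subset\mathbb R^n$ be the span of its mode-$i$ fibers, and let $P_i$ be the orthogonal projector onto $U_i$. An operator with subscript $i$ acts along mode $i$. We write $P_J=\prod_{i\in J}P_i$, and similarly for other projectors. The set $[d]\setminus\{i\}$ is denoted by $i^c$.

Our main probabilistic tool is the matrix Chernoff bound [23]. Let $M$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $b$, with $\mathbb EM=I$. For $0<\theta\le1$ and $x\ge6$,

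$$
\begin{aligned}
\Pr[\lambda_{\min}(M)\le1-\theta]&\le Ne^{-\theta^2/(2b)},\\
\Pr[\lambda_{\max}(M)\ge1+\theta]&\le Ne^{-\theta^2/(3b)},\\
\Pr[\lambda_{\max}(M)\ge x]&\le N2^{-x/b}.
\end{aligned}\tag{1}
$$

The bound also holds for sampling without replacement [9].

### 1.2 Organization

Section 2 reviews related work, and Section 3 introduces the convex model and the data models. Section 4 proves a general recovery theorem and a lower bound. Sections 5 and 6 treat smooth data and power-law sampling. Section 7 compares the models, and Section 8 concludes. The two longer proofs are in the appendices.

## 2 Related Work

Tomioka *et al.* [22] analyzed the tensor trace norm with order $n^{d-1}$ Gaussian measurements. Huang *et al.* [10] proved exact completion at this order, up to logarithms. Mu *et al.* [17] proved the matching Gaussian lower bound and proposed one square unfolding instead, which needs order $n^{\lceil d/2\rceil}$ measurements. Oymak *et al.* [18] showed, for broad classes of well-spread measurements, that combining norms gives no improvement in order over the best of them.

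Intractable tensor norms need fewer samples [8], [25]. For general incoherent tensors under uniform sampling, polynomial-time methods need about $n^{d/2}$ entries [3], [16], [19], and Barak and Moitra [3] gave evidence of a computational barrier. Our results do not contradict this, since they use smoothness or nonuniform sampling.

Nearly linear sample sizes are known for special-purpose algorithms with extra resources. Krishnamurthy and Singh [12] sample adaptively, and Zhang [26] observes a designed cross of fibers. Yu and Xi [24] and Li and Ng [13] use side information about the factors. These are the closest results in sample size. We show that the trace norm itself reaches this order, with one sample serving all smooth tensors, and we determine which unfoldings it needs.

The weightings we use have precedents. Diagonal weights for matrices appear in [6], [20], and kernel or subspace weights in [1], [7]. Signoretto *et al.* [21] defined kernel versions of the tensor trace norm. Variable-density frequency sampling is analyzed for sparse recovery in [11]. Appendix B propagates information outward from popular indices, an idea used for matrices by Meka, Jain and Dhillon [15].

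## 3 The Formulation of Filtered Tensor Completion

This section presents the convex model and two classes of data.

### 3.1 Convex Formulation

Let $\mathcal F$ be a nonempty family of nonempty proper subsets of $[d]$. Let $\alpha_S>0$ sum to one over $\mathcal F$, and put $q=1/\min_S\alpha_S$. Define

$$\|X\|_{\mathcal F}=\sum_{S\in\mathcal F}\alpha_S\|X_{(S)}\|_*.$$

By the *tensor trace norm* we mean the case $\mathcal F=\{\{1\},\dots,\{d\}\}$ with $\alpha_S=1/d$.

Two modes are *separated* if some $S\in\mathcal F$ contains exactly one of them. Not being separated is an equivalence relation. We call its classes *groups*. The *width* $w$ of $\mathcal F$ is the size of the largest group.

Given measurement tensors $\Phi_1,\dots,\Phi_m$ and observed values $y_j$, we solve

$$
\min_X\ \|\widetilde X\|_{\mathcal F}\qquad\text{s.t.}\qquad \frac1m\sum_{j=1}^m(\langle\Phi_j,X\rangle-y_j)^2\le\sigma^2, \tag{2}
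$$

where $\widetilde X=(A_1\otimes\dots\otimes A_d)X$. The invertible matrices $A_i$ are the *filters*. They do not depend on the observed values. For the tensor trace norm with $A_i=I$, $\sigma=0$ and entry measurements, Eq. (2) is the program of [14]. In general it is a semidefinite program of size polynomial in $n^d$. We say that it *recovers* $T$ if $T$ is its unique solution for noiseless data and $\sigma=0$.

Throughout, $\dim U_i\le r$ for all $i$, and $\rho\ge1$ bounds the ranks of $T_{(S)}$ for $S\in\mathcal F$. One can always take $\rho=r^{\lfloor d/2\rfloor}$. For the tensor trace norm we take $\rho=r$. We set

$$\varepsilon=\frac1{4dq\sqrt\rho}.$$

### 3.2 Two Data Models

**Smooth tensors:** Let $c_1=1$ and $c_\omega(a)=\sqrt2\cos(\pi(\omega-1)(a-\frac12)/n)$ for $2\le\omega\le n$. This is the orthonormal cosine basis. Put

$$\|u\|_s^2=\sum_{\omega=1}^n\omega^{2s}\langle u,c_\omega\rangle^2.$$

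For $V\ge2$, the class $\mathcal C_s(r,V)$ consists of the tensors with $\dim U_i\le r$ and $\|u\|_s\le V\|u\|$ for all $u\in U_i$ and all $i$. It contains all rank one tensors with factors near the constant vector, so it has order $n$ free parameters. No sparsity is assumed.

The index $s=1/2$ allows sharp edges. Let $\mathrm{TV}(u)=\sum_a|u(a+1)-u(a)|$. For $\omega\ge2$, the partial sums of $c_\omega$ are at most $n/(\sqrt2(\omega-1))$ in absolute value, and the full sum is zero. Summation by parts gives $|\langle u,c_\omega\rangle|\le \mathrm{TV}(u)/(\sqrt2(\omega-1))$. Hence

$$\|u\|_{1/2}^2\le\|u\|^2+\ell\,\mathrm{TV}(u)^2.$$

Thus fiber spaces with $\mathrm{TV}(u)=O(\|u\|)$ satisfy the condition with $s=1/2$ and $V=O(\sqrt\ell)$.

For $\mathcal C_s(r,V)$ we use the same filter in every mode:

$$Ac_\omega=A_\omega c_\omega,\qquad A_\omega=\max(1,\omega/k)^s,\qquad k=\min\{n,\lceil (V/\varepsilon)^{1/s}\rceil\}. \tag{3}$$

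**Incoherent tensors:** A tensor is $\mu$-incoherent if $\max_a u(a)^2\le\mu r\|u\|^2$ for all $u\in U_i$ and all $i$. This is the standard condition of [5] on each mode.

## 4 A General Recovery Guarantee

In this section $A_i=I$. Other filters reduce to this case by taking $\widetilde X$ as the variable. Section 4.1 describes the directions in which the norm does not increase. Section 4.2 shows that random measurements detect them, and Section 4.3 gives the lower bound.

### 4.1 Descent Directions

Fix orthogonal projectors $L_1,\dots,L_d$ on $\mathbb R^n$. Later they will select low frequencies or popular indices. Call $T$ *admissible* if it obeys the rank bound $\rho$ and

$$\|(I-L_i)u\|\le\varepsilon\|u\|\qquad\text{for all }u\in U_i,\ i\in[d].$$

Put $\Pi_S=(I-P_S)(I-P_{S^c})$.

**Lemma 1.** *If $\|T+H\|_{\mathcal F}\le\|T\|_{\mathcal F}$, then*

$$\sum_{S\in\mathcal F}\|(\Pi_SH)_{(S)}\|_*\le q\sqrt\rho\,\|P_{[d]}H\|. \tag{4}$$

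*If in addition $T$ is admissible, then, with $G$ ranging over the groups,*

$$\|H\|\le2\sqrt d\,\max_G\|L_{G^c}H\|+2q\sqrt\rho\,\|L_{[d]}H\|. \tag{5}$$

*Proof.* The first step is the usual subgradient argument [5]. Let $E$ and $W$ be the polar factors of $T_{(S)}$ and $(\Pi_SH)_{(S)}$, that is, the matrices $UV^\top$ from their compact singular value decompositions. The column and row spaces of $E$ lie in the ranges of $P_S$ and $P_{S^c}$. Those of $W$ are orthogonal to these ranges. So $E+W$ has operator norm at most one, and pairing with it gives

$$\|(T+H)_{(S)}\|_*\ge\|T_{(S)}\|_*-\sqrt\rho\,\|P_{[d]}H\|+\|(\Pi_SH)_{(S)}\|_*.$$

Averaging with the weights $\alpha_S$ proves Eq. (4).

The projectors $P_i$ commute. On a joint eigenspace, let $J$ be the set of modes where $P_i=0$. If $J$ lies in a group $G$, then $P_{G^c}=I$ on this eigenspace. Otherwise some $S\in\mathcal F$ separates two elements of $J$, and $\Pi_S=I$ there. Therefore

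$$I\preceq\sum_GP_{G^c}+\sum_{S\in\mathcal F}\Pi_S.$$

Together with Eq. (4), this yields

$$\|H\|\le\sqrt d\,\max_G\|P_{G^c}H\|+q\sqrt\rho\,\|P_{[d]}H\|. \tag{6}$$

For any $J$ we have $I-L_J\preceq\sum_{i\in J}(I-L_i)$. Admissibility then gives $P_J(I-L_J)P_J\preceq d\varepsilon^2I$, so

$$\|P_JH\|\le\|L_JH\|+\sqrt d\,\varepsilon\|H\|.$$

Insert this into Eq. (6). The coefficient of $\|H\|$ on the right is $(d+q\sqrt{\rho d})\varepsilon\le1/2$, and Eq. (5) follows. ∎

### 4.2 The Main Theorem

Let $\varphi_1,\dots,\varphi_d$ be independent random vectors with $\|\varphi_i\|\le1$ and second moment operators $\Sigma_i$. Let the $\Phi_j$ be independent copies of $\varphi_1\otimes\dots\otimes\varphi_d$. Write

$$\Sigma=\bigotimes_i\Sigma_i,\qquad\|H\|_\Sigma^2=\langle H,\Sigma H\rangle,\qquad\|H\|_\Phi^2=\frac1m\sum_j\langle\Phi_j,H\rangle^2.$$

The next estimate is standard in kernel methods; see, e.g., [2].

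**Lemma 2.** *If $m\ge16\eta^{-1}\ln(n^d/\delta)$, then with probability at least $1-\delta$ every $H$ satisfies*

$$\|H\|_\Sigma^2\le2\|H\|_\Phi^2+\eta\|H\|^2.$$

*Proof.* Since $\Sigma\preceq I$, we may assume $\eta\le1$. Apply Eq. (1), with $\theta=1/2$, to the operators

$$\tfrac1m(\Sigma+\eta I)^{-1/2}(\Phi_j\Phi_j^*+\eta I)(\Sigma+\eta I)^{-1/2}.$$

Their norms are at most $2/(\eta m)$. We obtain $\|H\|_\Phi^2+\eta\|H\|^2\ge\frac12(\|H\|_\Sigma^2+\eta\|H\|^2)$. ∎

**Theorem 1.** *Suppose that $\Sigma_i\succeq\lambda I$ and $\Sigma_i\succeq\tau L_i$ for all $i$, where $0<\lambda\le\tau$. Set*

$$\Theta=8\left(\frac{d}{\lambda^w\tau^{d-w}}+\frac{q^2\rho}{\tau^d}\right).$$

*If $m\ge32\,\Theta\ln(n^d/\delta)$, then the following holds with probability at least $1-\delta$. For all $y$ and $\sigma$, and every admissible $T$ that is feasible in Eq. (2), every solution $\widehat X$ satisfies*

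$$\|\widehat X-T\|_\Sigma\le4\sigma.$$

*In particular, Eq. (2) recovers every admissible tensor.*

*Proof.* Let $H=\widehat X-T$. We have $\Sigma\succeq\lambda^w\tau^{d-w}L_{G^c}$ for every group $G$, and $\Sigma\succeq\tau^dL_{[d]}$. So Eq. (5) gives $\|H\|^2\le\Theta\|H\|_\Sigma^2$. Lemma 2 with $\eta=1/(2\Theta)$ now gives $\|H\|_\Sigma\le2\|H\|_\Phi$. Both tensors are feasible, so $\|H\|_\Phi\le2\sigma$. The last claim follows because $\Sigma$ is positive definite. ∎

For isotropic measurements both $\lambda$ and $\tau$ are at most $1/n$, and the theorem gives nothing. In each corollary below we can take

$$\lambda=\frac1{2n\ell},\qquad\tau=\frac1{2k\ell} \tag{7}$$

with a small $k$. The required number of samples is then

$$m_0(k)=256\,(2\ell)^d\left(d\,n^wk^{d-w}+q^2\rho\,k^d\right)\ln(n^d/\delta). \tag{8}$$

### 4.3 A Matching Lower Bound

**Theorem 2.** *Fix any filters and any $m<n^w$ linear measurements. For Lebesgue-almost every $(u_1,\dots,u_d)$, the tensor $u_1\otimes\dots\otimes u_d$ is not a solution of the noiseless problem (2).*

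*Proof.* A change of variables reduces to $A_i=I$. Let $G$ be a group of size $w$, and fix nonzero $u_i$ for $i\notin G$. For a tensor $Y$ on the modes in $G$, put $X(Y)=Y\otimes\bigotimes_{i\notin G}u_i$. Every $S\in\mathcal F$ contains $G$ or is disjoint from it. So every relevant unfolding of $X(Y)$ has rank at most one, and

$$\|X(Y)\|_{\mathcal F}=\|Y\|\prod_{i\notin G}\|u_i\|.$$

Since $m<n^w$, all measurements vanish on $X(Y_0)$ for some $Y_0\ne0$. If $X(\bigotimes_{i\in G}u_i)$ is a solution, then $\langle Y_0,\bigotimes_{i\in G}u_i\rangle=0$. This is a nontrivial polynomial equation in $(u_i)_{i\in G}$. Fubini's theorem completes the proof. ∎

The factors near the constant vector form an open set. Hence Theorem 2 applies within $\mathcal C_s(r,V)$, and within the incoherent class when $\mu r>1$.

## 5 A Sharp Sampling Law for Smooth Data

Section 5.1 gives nearly linear bounds for two ways of sampling smooth data. Section 5.2 determines the cost of rougher data.

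### 5.1 Nearly Linear Sample Sizes

**Corollary 1 (uniform entries).** *Observe $m\ge m_0(k)$ entries drawn independently and uniformly, and use the filter (3) with $s=1/2$. With probability at least $1-\delta$, Eq. (2) recovers every $T\in\mathcal C_{1/2}(r,V)$. On the same event, if the observations have root mean square error at most $\sigma$, then $\|\widehat X-T\|\le4\sigma$.*

*Proof.* Let $L_i$ project onto the frequencies $\omega\le k$. For every $s>0$ and $u\in U_i$, if $k<n$, then

$$\|(I-L_i)Au\|\le k^{-s}\|u\|_s\le\varepsilon\|u\|\le\varepsilon\|Au\|. \tag{9}$$

If $k=n$, the left side is zero. So $\widetilde T$ is admissible. Define

$$\kappa_0=2\sum_\omega A_\omega^{-2},\qquad\varphi^{(a)}=\kappa_0^{-1/2}\sum_\omega A_\omega^{-1}c_\omega(a)\,c_\omega.$$

Then $\|\varphi^{(a)}\|\le1$, and

$$X(x)=\kappa_0^{d/2}\big\langle\varphi^{(x_1)}\otimes\dots\otimes\varphi^{(x_d)},\widetilde X\big\rangle.$$

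For uniform $a$, the second moment operator of $\varphi^{(a)}$ is $A^{-2}/\kappa_0$. Hence $\|X\|=\kappa_0^{d/2}\|\widetilde X\|_\Sigma$.

For $s=1/2$ we have $\kappa_0\le2k\ell$ and $A_\omega^{-2}\ge k/n$, so Eq. (7) is valid. Apply Theorem 1. The factor $\kappa_0^{d/2}$ scales the noise and the error equally. ∎

For the tensor trace norm, $m_0(k)=n\,(drV\ell)^{O(d)}$ when $\delta=1/n$. The error bound concerns all $n^d$ entries, and its constant is absolute. The errors in the observations may be adversarial, so the bound also covers data that is only close to the class.

In applications such as MRI one samples frequencies. There no filter is needed, and any positive smoothness suffices.

**Corollary 2 (frequency samples).** *Let $s>0$, and let $k$ be as in Eq. (3). Observe $m\ge m_0(k)$ coefficients $\langle T,c_{\omega_1}\otimes\dots\otimes c_{\omega_d}\rangle$, with all $\omega_i$ drawn independently with probability proportional to $1/\omega_i$. With probability at least $1-\delta$, Eq. (2) with $A_i=I$ recovers every $T\in\mathcal C_s(r,V)$.*

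*Proof.* With $L_i$ as above, $\|(I-L_i)u\|\le k^{-s}\|u\|_s$, so $T$ is admissible. The eigenvalue of $\Sigma_i$ at $c_\omega$ is at least $1/(\omega\ell)$. So Eq. (7) is valid, and Theorem 1 applies. ∎

### 5.2 Rougher Data

We return to sampled entries. Put

$$\kappa=n^{1-2s},\qquad D=\kappa^{d-1}.$$

**Theorem 3.** *Fix $d\ge3$, $s\in(0,1/2]$, $r\ge1$ and $V\ge2$. Use the tensor trace norm with the filter (3). There are constants $c,C>0$ such that the following hold for all large $n$.*

*(a) Suppose that $m\ge\ell^C(n\sqrt D+D)$ entries are drawn independently and uniformly. With probability at least $1-1/n$, Eq. (2) recovers every tensor in $\mathcal C_s(r,V)$.*

*(b) For every set of at most $c(n\sqrt D+D)$ entries, Eq. (2) fails to recover some rank one tensor in $\mathcal C_s(r,V)$.*

*(c) For every set of at most $n\kappa/9$ entries, two distinct rank one tensors in $\mathcal C_s(r,V)$ agree on that set.*

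The proof is in Appendix A. Parts (a) and (b) show that the sample exponent is exactly

$$\max\left\{1+(d-1)\left(\tfrac12-s\right),\ (d-1)(1-2s)\right\}.$$

It tends to the classical value $d-1$ as $s\to0$, and it equals $1$ at $s=1/2$.

Part (c) applies to every algorithm. It shows that $s=1/2$ is the least smoothness at which one nearly linear sample can determine the whole class. For $d=3$, both (a) and (c) have exponent $2-2s$. The filtered tensor trace norm is then optimal for this task at every $s\in(0,1/2]$, up to logarithms.

## 6 A Sharp Sampling Law for Power-Law Observations

We now drop smoothness. The $d$ indices of each sample are drawn independently, and index $a$ has probability proportional to $a^{-\gamma}$. We assume that popularity is unrelated to the values. Precisely, $T$ is *randomly ordered*: it arises from an arbitrary $\mu$-incoherent tensor by a uniformly random permutation of each mode. The filters in this section are diagonal.

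Apply Eq. (1), without replacement, to the rows of an orthonormal basis of $U_i$. For each $k$, with probability at least $1-dr\,e^{-k/(8\mu r)}$,

$$\frac1k\sum_{a\le k}u(a)^2\ge\frac12\|u\|^2\qquad\text{for all }u\in U_i,\ i\in[d]. \tag{10}$$

**Corollary 3 (Zipf's law).** *Let $\gamma=1$ and $k=\min\{n,\lceil8\mu r\ln(dr/\delta)\rceil\}$. Give weight $1$ to the indices $a\le k$, and weight $\varepsilon\sqrt{k/(2n)}$ to the others. If $m\ge m_0(k)$, then Eq. (2) recovers a randomly ordered $\mu$-incoherent tensor with probability at least $1-2\delta$.*

*Proof.* Let $L_i$ select the first $k$ coordinates. Eq. (10) holds with probability at least $1-\delta$, and it holds surely if $k=n$. It gives, for $u\in U_i$,

$$\|(I-L_i)A_iu\|^2\le\varepsilon^2\frac{k}{2n}\|u\|^2\le\varepsilon^2\|L_iu\|^2\le\varepsilon^2\|A_iu\|^2.$$

So $\widetilde T$ is admissible. An entry of $T$ determines the same entry of $\widetilde T$, and we take the $\varphi_i$ to be unit coordinate vectors. Then $\Sigma_i$ is diagonal, and its entries are the sampling probabilities, which are at least $1/(a\ell)$. So Eq. (7) is valid, and Theorem 1 applies. ∎

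For flatter power laws, several levels of weights do better than two.

**Theorem 4.** *Fix $d$, $r$, $\mu$, $\gamma\in[1/2,1]$ and $\xi>0$. Put $\vartheta=\max\{1,d(1-\gamma)\}$, and use the tensor trace norm.*

*(a) There are diagonal filters, depending only on $n,d,\xi$ and with entries between $n^{-O(1)}$ and $1$, with the following property. If $m\ge n^{\vartheta+\xi}$, then Eq. (2) recovers a randomly ordered $\mu$-incoherent tensor with probability $1-o(1)$.*

*(b) If $m\le n^{\vartheta-\xi}$, then for any diagonal filters chosen before sampling, Eq. (2) recovers the all-ones tensor with probability $o(1)$.*

The proof is in Appendix B. For $d\ge3$, the exponent $\vartheta$ is below $d/2$ for every $\gamma>1/2$. It reaches the optimal value $1$ at $\gamma=1-1/d$. The weights in (a) span a large polynomial range, and we make no stability claim for them.

## 7 Comparison of Models

Take the settings of Corollaries 1–3, with the norm and $r,V,\mu$ fixed. Eq. (8) and Theorem 2 show that $n^w$ samples are necessary and, up to logarithms, sufficient. Table 1 lists the main cases.

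TABLE 1: Sample complexity up to logarithmic factors.

| Model | Family $\mathcal F$ | Samples |
|---|---|---|
| Matrix completion on one mode | $\{1\}$ | $n^{d-1}$ |
| Square unfolding [17] | $\{1,\dots,\lfloor d/2\rfloor\}$ | $n^{\lceil d/2\rceil}$ |
| Sum over $j<d$ modes | $\{1\},\dots,\{j\}$ | $n^{d-j}$ |
| Tensor train unfoldings | $\{1,\dots,j\}$ for all $j<d$ | $n$ |
| Tensor trace norm [14] | $\{1\},\dots,\{d\}$ | $n$ |

Each mode added to the sum saves a factor of $n$, until the order of the number of parameters is reached. For $d\ge4$, the square unfolding beats the tensor trace norm under Gaussian measurements [17]. Here that ranking is reversed.

For uniform entries, both the filter and the trace norm are needed. Without the filter, the zero-filled all-ones tensor has tensor trace norm at most $\sqrt{m/n^{d-1}}$, so $n^{d-1}$ entries are necessary. If one keeps the filter but minimizes the smoothness energy $\|\widetilde X\|$, the proof of Theorem 2 with $G=[d]$ shows that exact recovery needs $n^d$ measurements. Combining the two brings the count down to $n\,\mathrm{polylog}(n)$.

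## 8 Conclusion

We have shown that the tensor trace norm, with fixed filters, completes smooth or popularity-sampled low rank tensors from a nearly linear number of entries. For $d\ge3$ no single unfolding can do so. This supports the explanation that Liu *et al.* gave for the advantage of tensor completion over matrix completion.

Our exponents in $n$ are sharp for the programs considered, but we have not optimized the dependence on $r$, $V$ and $d$. For $d\ge4$ and $s<1/2$, it remains open whether another tractable norm attains the bound of Theorem 3(c).

## Appendix A: Proof of Theorem 3

Constants $C$ may depend on $d,s,r,V$ and may change from line to line. For large $n$, the cutoff $k$ is constant. Put $\beta=1-2s$, so that $\kappa=n^\beta$ and $\kappa/n=n^{-2s}$. Let $L_i$ project onto the frequencies $\omega\le k$. We write $\langle\cdot,\cdot\rangle_\Omega$ and $\|\cdot\|_\Omega$ for the inner product and norm obtained by averaging over the sampled entries, with multiplicity.

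### A.1 The Upper Bound

Set $B=\ell^{(d+2)/s}$ and $\Lambda=B^2$. Assume $m\ge\Lambda(n\sqrt D+D)$, and put $t=m/n$. Since $d\ge3$,

$$t\ge\Lambda\sqrt D\ge\Lambda\kappa,\qquad m\ge\Lambda\max(n,D). \tag{11}$$

Let $H$ vanish on the sample and satisfy $\|\widetilde T+\widetilde H\|_{\mathcal F}\le\|\widetilde T\|_{\mathcal F}$. Put $M=\max_j\|\widetilde H_{(j)}\|_*$. We show that $M=0$.

**Step 1: the descent condition.** By Eq. (9), Lemma 1 applies to $\widetilde T$. Take the projectors $\Pi_j$ with respect to $\widetilde T$. The mode-$j$ rank of $(I-\Pi_j)\widetilde H$ is at most $r+r^{d-1}$. With Eq. (4), this gives $M\le C\|\widetilde H\|$. The filter equals one on low frequencies and is at most $n^s$ everywhere. So Eq. (5) gives

$$M\le Cn^s\max_i\|L_{i^c}H\|. \tag{12}$$

It suffices to prove $\|L_{i^c}H\|\le Cn^{-s}M/\ell$ for every $i$.

**Step 2: the sampling events.** For $N=1,2,4,\dots$, let *band $N$* be the span of the $c_\omega$ with $N/2<\omega\le N$. Nonzero bands have $N\le2n$. A *block* is a tensor product of bands $N_1,\dots,N_d$, and its *size* is $Q=\prod_lN_l$. There are at most $C\ell^d$ blocks.

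Let $\Gamma$ be the sum of the blocks of size at most $Bn$. Then $\dim\Gamma\le CBn\ell^d$. For large $n$, $\Gamma$ contains the range of every $L_{i^c}$.

With probability at least $1-1/n$, all of the following hold.

1. Every tensor $F$ satisfies
$$\|F\|^2\le2\|F\|_\Omega^2+C\ell^{d+1}\kappa^dm^{-1}\|\widetilde F\|^2.$$
2. All $Z,Z'\in\Gamma$ satisfy
$$|\langle Z,Z'\rangle_\Omega-\langle Z,Z'\rangle|\le C\sqrt{B\ell^{d+1}/t}\;\|Z\|\,\|Z'\|.$$
3. For $i\ne j$, $a\in[n]$ and $f$ in band $N$,
$$\frac nm\sum_{x\in\Omega,\ x_i=a}f(x_j)^2\le C\ell(1+N/t)\|f\|^2.$$
4. If $g$ lies in a product of bands over some of the modes, and this product has size $Q'$, then
$$\|g\|_\Omega^2\le C\ell(1+Q'/m)\|g\|^2.$$

Event 1 is Lemma 2 for the vectors $\varphi^{(a)}$ of Corollary 1, since $\kappa_0\le C\kappa\ell$. Events 2–4 follow from Eq. (1), applied to empirical Gram matrices in the cosine basis. Each such matrix has mean $I$. Since $|c_\omega|\le\sqrt2$, the summands have norms at most $C\dim\Gamma/m$, $CN/t$ and $CQ'/m$, respectively. We take a union bound over $O(n\ell^d)$ matrices. None of the events depends on $T$.

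**Step 3: the small blocks.** Fix $i$ and a unit tensor $Z$ in the range of $L_{i^c}$. Let $H^0$ be the projection of $H$ onto $\Gamma$. Since $\langle Z,H\rangle_\Omega=0$ and $Z\in\Gamma$,

$$|\langle Z,H\rangle|\le|\langle Z,H^0\rangle_\Omega-\langle Z,H^0\rangle|+\sum_F|\langle Z,F\rangle_\Omega|. \tag{13}$$

Here $F$ runs over the projections of $H$ onto the blocks of size greater than $Bn$.

Event 1 gives $\|H^0\|^2\le\|H\|^2\le C\ell^{d+1}\kappa^dM^2/m$. By event 2 and Eq. (11), the square of the first term in Eq. (13) is at most

$$CB\ell^{2d+2}\,\frac{\kappa D}{nt^2}\,M^2\le CB\ell^{2d+2}\Lambda^{-2}n^{-2s}M^2. \tag{14}$$

**Step 4: the large blocks.** Let $F$ belong to a block of size $Q>Bn$. Choose $j\ne i$ with $N_j$ largest, and put $Q'=Q/N_j$. On band $N$ we have $A_\omega\ge(N/2k)^s$. Hence

$$\|F\|\le\|F_{(j)}\|_*\le CQ^{-s}M.$$

We claim that

$$|\langle Z,F\rangle_\Omega|^2\le C\ell^2(B^{-2s}+\Lambda^{-1})\,n^{-2s}M^2. \tag{15}$$

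Suppose first that $Q'\le n$, so that $Q\le2n^2$. Event 2 gives $\|Z\|_\Omega\le2$. Event 4 gives

$$\|F\|_\Omega^2\le C\ell\,(Q^{-2s}+Q^\beta/m)M^2.$$

Here $Q^{-2s}\le(Bn)^{-2s}$ and $Q^\beta/m\le2\kappa^2/m\le2n^{-2s}/\Lambda$. This proves Eq. (15) in the first case.

Suppose now that $Q'>n$. Each mode-$i$ slice of $Z$ uses only frequencies up to $k$. So $|Z(x)|\le z(x_i)$, where $z(a)$ is $(2k)^{(d-1)/2}$ times the norm of slice $a$. In particular $\|z\|\le C$.

Take a singular value decomposition of $F_{(j)}$. Each unit term is $f\otimes g$, with $f$ in band $N_j$ and $g$ in the product of the other bands. Apply the Cauchy–Schwarz inequality first within each slice $x_i=a$, and then over $a$. By events 3 and 4,

$$
\begin{aligned}
|\langle Z,f\otimes g\rangle_\Omega|^2
&\le\|z\|^2\,\|g\|_\Omega^2\,\max_a\frac nm\sum_{x\in\Omega,\ x_i=a}f(x_j)^2\\
&\le C\ell^2(1+N_j/t)(1+Q'/m).
\end{aligned}
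$$

Summing over the decomposition gives

$$|\langle Z,F\rangle_\Omega|^2\le C\ell^2M^2\left(Q^{-2s}+\frac{N_j^\beta\,Q'^{-2s}}{t}+\frac{Q^\beta}{N_jm}+\frac{Q^\beta}{tm}\right).$$

We bound the four terms using Eq. (11).

- The first is at most $(Bn)^{-2s}$.
- The second is at most $2\kappa n^{-2s}/t\le2n^{-2s}/\Lambda$.
- Since $Q\le2nN_j^{d-1}$, the third is at most $2\kappa N_j^{(d-1)\beta-1}/m\le C\kappa\max(1,D/n)/m\le Cn^{-2s}/\Lambda$.
- The fourth is at most $C\kappa D/(nt^2)\le Cn^{-2s}/\Lambda^2$.

This proves Eq. (15) in the second case.

**Step 5: conclusion.** Insert Eqs. (14) and (15) into Eq. (13), and maximize over $Z$. We obtain

$$\|L_{i^c}H\|\le C\ell^{d+1}\left(B^{-s}+\Lambda^{-1/2}+\sqrt B/\Lambda\right)n^{-s}M\le Cn^{-s}M/\ell.$$

By Eq. (12), $M\le CM/\ell$. So $M=0$ for large $n$, which proves (a).

### A.2 The Lower Bounds

Given a set of $m$ entries, choose a mode-1 slice $a$ that contains $t\le m/n$ of them. Let $e$ be the indicator of $a$, and let $\mathbf 1$ be the all-ones vector. Then $\|e\|^2=1/n$ and $\|e\|_s^2\le1/\kappa$.

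**Part (b).** Put $u=\mathbf 1+\sqrt\kappa\,e$ and $T=u\otimes\mathbf 1^{\otimes(d-1)}$. Since $\|u\|_s\le2\le2\|u\|$, we have $T\in\mathcal C_s(r,V)$.

Each squared cosine coefficient of $e$ is at most $2/n^2$. So at least half of $\|e\|^2$ lies at frequencies above $n/4$. It follows that $\kappa\|Ae\|^2\ge c_0$, where $c_0=(4k)^{-2s}/2$. Since $A\mathbf 1=\mathbf 1$ and $\langle\mathbf 1,e\rangle\ge0$,

$$\|\widetilde T\|_{\mathcal F}=\|Au\|\ge\sqrt{1+c_0}.$$

Let $Y$ be the indicator of the observed entries in slice $a$. The tensor $X=\mathbf 1^{\otimes d}+\sqrt\kappa\,Y$ agrees with $T$ on the sample. Every mode rank of $\widetilde Y$ is at most $\min(t,n)$, and

$$\|\widetilde Y\|\le n^{sd}\sqrt{t/n^d}=\sqrt{t/\kappa^d}.$$

Therefore

$$\|\widetilde X\|_{\mathcal F}\le1+\sqrt{t\min(t,n)/D}.$$

If $m\le c(n\sqrt D+D)$ with $c\le1/2$, then $t\le2c\sqrt D$ or $tn\le2cD$. In both cases $\|\widetilde X\|_{\mathcal F}\le1+\sqrt{2c}$. For small $c$ this is less than $\|\widetilde T\|_{\mathcal F}$.

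**Part (c).** Now $t\le\kappa/9$. Let $\chi$ be the indicator of the set of second coordinates of the observed entries in slice $a$. Then $\|\chi\|\le\|\chi\|_s\le\sqrt{t/\kappa}\le1/3$. So $v=\mathbf 1-\chi$ is nonzero and satisfies $\|v\|_s\le2\|v\|$. The two tensors

$$\mathbf 1\otimes v\otimes\mathbf 1^{\otimes(d-2)}\qquad\text{and}\qquad(\mathbf 1+e)\otimes v\otimes\mathbf 1^{\otimes(d-2)}$$

are distinct, lie in $\mathcal C_s(r,V)$, and agree on the sample. ∎

## Appendix B: Proof of Theorem 4

Constants may depend on $d,r,\mu,\gamma,\xi$. The normalizing sum $h=\sum_{a\le n}a^{-\gamma}$ satisfies $n^{1-\gamma}\le h\le\ell\,n^{1-\gamma}$. In this appendix, filtered tensors are measured in the unnormalized Euclidean norm $\|\cdot\|_F$ and the corresponding trace norms. Eq. (4) is unaffected by this rescaling.

### B.1 The Upper Bound

Put $k_0=\lceil\ell^2\rceil$ and $k_{j+1}=\min\{n,\lfloor n^{\xi/2}k_j\rfloor\}$. This sequence reaches $n$ after a bounded number of steps. Put

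$$\nu_0=1,\qquad\nu_{j+1}=n^{-d-1}\nu_j^{d-1}.$$

Give weight $\nu_0$ to the indices $a\le k_0$, and weight $\nu_{j+1}$ to the indices in $(k_j,k_{j+1}]$. Let $\nu(x)$ be the product of the weights of the coordinates of $x$.

**Step 1: the sampling events.** With probability $1-o(1)$, Eq. (10) holds for every $k_j$. We condition on this. Each entry of $[k_0]^d$ is sampled at least $n^\xi/\ell^{O(1)}$ times in expectation. So this whole box is observed with probability $1-o(1)$.

Fix a mode $i$, a level $j$ and an index $a\le k_{j+1}$. The corresponding *slab* is the set of $x$ with $x_i=a$ and $x_l\le k_j$ for $l\ne i$. Each of its points has sampling probability at least $p=h^{-d}k_{j+1}^{-\gamma}k_j^{-\gamma(d-1)}$. For the analysis, discard samples at random so that each point of the slab has probability exactly $p$. The expected number of retained samples is

$$m'=mpk_j^{d-1}\ge\ell^{-d}\,n^{\vartheta+\xi/2-d(1-\gamma)}\,k_j^{d(1-\gamma)-1}\ge\ell^{-d}n^{\xi/2}.$$

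The last step uses $k_j\ge1$ when $d(1-\gamma)\ge1$, and $k_j\le n$ otherwise.

Consider the Gram matrix of an orthonormal basis of $\bigotimes_{l\ne i}U_l$, summed over the retained samples. By Eq. (10), its mean is at least $2^{1-d}m'I$. Its summands have norm at most $(\mu r)^{d-1}$. Apply Eq. (1) after normalizing by the mean, and apply it also to the number of retained samples. Except with probability $Ce^{-m'/C}$, the Gram matrix is at least $2^{-d}m'I$, and at most $2m'$ samples are retained.

By incoherence and a union bound, with probability $1-o(1)$ every slab therefore satisfies

$$\max|g|\le C\max_{x\text{ sampled in the slab}}\big|g\big((x_l)_{l\ne i}\big)\big|\qquad\text{for all }g\in\bigotimes_{l\ne i}U_l. \tag{16}$$

**Step 2: decomposing a descent direction.** Let $H$ vanish on the sample and satisfy $\|\widetilde T+\widetilde H\|_{\mathcal F}\le\|\widetilde T\|_{\mathcal F}$. Take the projectors $P_i$ with respect to $\widetilde T$. Write $\widetilde H=\widetilde K+\widetilde Z$, where $\widetilde K$ is the orthogonal projection onto the sum of the ranges of the $P_{i^c}$. The complementary projector is at most $\sum_i\Pi_i$. So Eq. (4) gives

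$$\zeta:=\|\widetilde Z\|_F\le d\sqrt r\,\|P_{[d]}\widetilde H\|_F. \tag{17}$$

Undo the filters. The tensor $K$ is a sum of $d$ terms, and the $i$-th term has its mode-$l$ fibers in $U_l$ for all $l\ne i$. At every sampled $x$ we have $|K(x)|=|Z(x)|\le\zeta/\nu(x)$.

Let $R_i$ map a vector to its least squares fit in $U_i$ on the coordinates $[k_0]$. It fixes $U_i$. By Eq. (10) and incoherence, $\max|R_if|\le C\max_{a\le k_0}|f(a)|$. Checking each of the $d$ terms of $K$ gives

$$K=R_1\cdots R_dK+\sum_i(I-R_i)K. \tag{18}$$

It also shows that every mode-$i$ slice of $(I-R_i)K$ lies in $\bigotimes_{l\ne i}U_l$.

**Step 3: propagation.** Let $b_j$ be the maximum of $|K|$ on $[k_j]^d$. Since $[k_0]^d$ is observed, $b_0\le\zeta$. At a sampled point of a level-$j$ slab,

$$|((I-R_i)K)(x)|\le\frac{\zeta}{\nu_{j+1}\nu_j^{d-1}}+Cb_j.$$

By Eq. (16), the same bound holds on the whole slice, up to a constant factor. Eq. (18) now gives $b_{j+1}\le C\big(\zeta/(\nu_{j+1}\nu_j^{d-1})+b_j\big)$. The weights decrease and the number of levels is bounded, so

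$$b_{j+1}\le\frac{C\zeta}{\nu_{j+1}\nu_j^{d-1}}.$$

For $x\in[k_{j+1}]^d\setminus[k_j]^d$ we have $\nu(x)\le\nu_{j+1}$. Hence

$$|\widetilde H(x)|\le\nu_{j+1}b_{j+1}+\zeta\le C\zeta/\nu_j^{d-1}. \tag{19}$$

On $[k_0]^d$ we have $\widetilde H=0$.

**Step 4: conclusion.** Let $\widetilde E$ lie in the range of $P_{[d]}$, with $\|\widetilde E\|_F=1$. Then $|E|\le1$ on $[k_0]^d$, and $E=R_1\cdots R_dE$. So $|\widetilde E(x)|\le C\nu(x)$ everywhere. With Eq. (19), this gives

$$\Big|\sum_x\widetilde E(x)\widetilde H(x)\Big|\le Cn^d\zeta\max_j\frac{\nu_{j+1}}{\nu_j^{d-1}}=\frac{C\zeta}{n}.$$

By Eq. (17), $\zeta\le C\zeta/n$. So $\zeta=0$ for large $n$, and Eq. (19) gives $H=0$. This proves (a).

### B.2 The Lower Bound

If $m<n$, some slice is unobserved, and setting it to zero strictly lowers the norm of the filtered all-ones tensor. So we may assume $\vartheta=d(1-\gamma)$.

Scale the filtered all-ones tensor to have Euclidean norm one. It has rank one, so its tensor trace norm is also one. We compare it with its zero-filled version.

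Split $[n]^d$ into at most $C\ell^d$ boxes $\prod_l(N_l/2,N_l]$, where the $N_l$ are powers of two. Put $Q=\prod_lN_l$. An entry of such a box is observed with probability at most $2^dmh^{-d}Q^{-\gamma}$. This quantity therefore bounds the expected squared Euclidean norm of the zero-filled tensor on the box.

Every unfolding of a tensor supported on the box has rank at most $\sqrt Q$. Since $\gamma\ge1/2$, the expected trace norm of the box is at most

$$\left(2^dmh^{-d}Q^{1/2-\gamma}\right)^{1/2}\le\left(2^dm/n^{d(1-\gamma)}\right)^{1/2}.$$

Summing over the boxes, the zero-filled tensor has expected tensor trace norm at most $C\ell^dn^{-\xi/2}$. By Markov's inequality, its norm is less than one with probability $1-o(1)$. This proves (b). ∎
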